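# Sharp Sparsity Bounds for Portfolio Selection via Quasi-Norm Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many stocks a second-order KKT point of the $\ell_p$-norm regularized Markowitz model can hold. Chen, Li, Tolman, Wang and Ye bounded this number for $p=1/2$ by a trace inequality, which can overestimate it by a factor proportional to the size of the market. We strengthen their theorem for all $0<p<1$, and then give a bound that is tight up to a constant for *every* covariance matrix and *every* penalty parameter. We define an effective number of stocks $\nu$, computable in polynomial time, and prove that the largest support $K^*$ over all return vectors satisfies
$$\lfloor\theta\nu\rfloor\le K^*\le \nu/\theta,\qquad\text{where }\theta+\theta^{2-p}=1 .$$
Here $\theta>1/2$, and both constants are best possible. We extend the theory to short selling, interpret it through factor models, and find the exact asymptotic value of $K^*$ for sample covariance matrices of independent Gaussian returns. Unless P = NP, every efficiently computable bound must lose some constant factor.

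## 1 Introduction

The mean-variance model of Markowitz [19] tends to spread capital over more stocks than an investor wishes to manage. An $\ell_1$ penalty is a well-known remedy [5], but it is constant on long-only portfolios. Chen, Li, Tolman, Wang and Ye [6] therefore proposed the penalty $\lambda\|x\|_p^p$ with $0<p<1$. Their main theorem explains the resulting sparsity when $p=1/2$. At a second-order KKT point, it bounds the number of holdings by the trace of a projected covariance matrix, and it bounds each positive weight from below.

Results of this kind go back to the lower bound theory of Chen, Xu and Ye [9] for regularized least squares. Sparsity bounds for that problem appear in [7]. Lower bounds on nonzero entries were extended to general smooth losses in [16] and to constrained problems in [8], and [1] bounds the nonzero components in a sparse robust portfolio model. Recently, in convex geometry, Friedland [12] bounded the support of local minimizers by comparing negative curvature with singular values and low-rank approximations.

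These results are necessary conditions, and they do not say whether a given market admits a portfolio anywhere near the bound. For the trace bound it may not. A single strong factor can make the trace arbitrarily large while no second-order KKT point holds more than two stocks. We know of no earlier sparsity bound for this model that is matched on every covariance matrix.

Our objective is to give such a bound. The contributions are: (i) stronger forms of both inequalities in Theorem 1 of [6], for all $p$; (ii) our main result, a two-sided estimate of the largest support that holds for every instance and has optimal constants; (iii) corresponding estimates for global minimizers, leveraged portfolios and factor models; (iv) an exact sparsity law for Gaussian sample covariance matrices; and (v) a polynomial time algorithm for the bound and for a portfolio that nearly attains it, together with a hardness result.

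The lower estimate rests on the restricted invertibility principle of Bourgain and Tzafriri [4]. The version we need is a budget-constrained form of an inequality of Marcus, Spielman and Srivastava [18]. We prove it by Ravichandran's deletion variant [23] of the barrier method [2]. Pairing a convex program with weighted restricted invertibility is an idea that Nikolov and Talwar [20] used in discrepancy theory. The new ingredient is that the same spectral quantity controls all second-order KKT points, however unequal their weights.

Section 2 presents the models. Section 3 states the theory, with its financial interpretation and toy examples. Section 4 treats computation, and Section 5 concludes. The proofs are collected in Appendix I, and the algorithm is analyzed in Appendix II.

## 2 The Related Models

Let $Q\succeq0$ be the covariance matrix of $n$ stocks, $c\in\mathbb R^n$ the scaled return vector, and $e$ the all-ones vector. For $\lambda>0$ and $0<p<1$, the no-shorting model is
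$$\min\ f(x):=\tfrac12x^TQx-c^Tx+\lambda\sum_i|x_i|^p\quad\text{s.t.}\quad e^Tx=1,\ x\ge0. \tag{2.1}$$
The model with a leverage limit $\delta\ge1$ is
$$\min\ f(x)\quad\text{s.t.}\quad e^Tx=1,\ \|x\|_1\le\delta. \tag{2.2}$$
Throughout, $e_i$ is the $i$th unit vector, and
$$q=2-p,\qquad \kappa=\lambda p(1-p).$$
We write $Q=V^TV$ and denote the columns of $V$ by $v_1,\dots,v_n$.

For a set $P$ of $K$ stocks, the cost-neutral trades within $P$ form the space
$$\mathcal T_P=\{d:\ e^Td=0,\ d_i=0\text{ for }i\notin P\}.$$
Let $\mu_1(P)\ge\dots\ge\mu_{K-1}(P)$ be the eigenvalues of the form $d^TQd$ on $\mathcal T_P$. Denote the smallest by $\gamma(P)$, with $\gamma(P)=\infty$ if $K=1$.

As in [6], a feasible point $x$ of (2.1) with support $P$ is a *second-order KKT solution* if $\partial f(x)/\partial x_i$ is the same for all $i\in P$ and
$$d^TQd\ \ge\ \kappa\sum_{i\in P}|x_i|^{-q}d_i^2\qquad\text{for all }d\in\mathcal T_P. \tag{2.3}$$
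Every local minimizer is such a point. If further linear constraints are active, their multipliers enter the first-order condition, and (2.3) is required only for trades that keep them active. The leverage constraint is linear once the signs of $x$ are fixed.

For $p=1/2$ and $K\ge2$, Theorem 1 of [6] states that
$$(K-1)K^{3/2}\le\frac4\lambda\sum_{i\in P}L_i,\qquad x_i\ge\Big(\frac{\lambda(K-1)^2}{4L_iK^2}\Big)^{2/3}. \tag{2.4}$$
Here $L_i$ is the variance of the trade $e_i-\frac1K\sum_{j\in P}e_j$, so that $\sum_iL_i=\sum_j\mu_j(P)$.

These inequalities do not involve $c$, which is useful because expected returns are hard to estimate. The best possible bound on $K$ that is free of $c$ is
$$K^*=K^*(Q,\lambda):=\max\{\|x\|_0:\ x\text{ is a second-order KKT solution of (2.1) for some }c\}.$$
We define $K^*_\delta$ in the same way for (2.2).

## 3 Sparsity Theory of $\ell_p$-norm Regularized Portfolios

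### 3.1 Bounds at a Given KKT Point

For a probability vector $\pi\in\mathbb R^n$ and $t>0$, put
$$C_\pi=\sum_i\pi_i(v_i-V\pi)(v_i-V\pi)^T,\qquad D_\pi(t)=\operatorname{tr}\big[C_\pi(C_\pi+tI)^{-1}\big].$$
Thus $D_\pi(t)$ is a soft count of the eigenvalues of $C_\pi$ above $t$, known in ridge regression as the effective dimension [24]. It depends on $V$ only through $Q$, since
$$D_\pi(t)=n-t\operatorname{tr}\Big[\big(tI+Q(\operatorname{Diag}(\pi)-\pi\pi^T)\big)^{-1}\Big]. \tag{3.1}$$

**Theorem 1.** *Let $x$ be a second-order KKT solution of (2.1) whose support $P$ has size $K\ge2$. For $i\in P$, let $H_i=\min\{d^TQd:\ d\in\mathcal T_P,\ d_i=1\}$. Then all $\mu_j(P)$ and $H_i$ are positive, and the following hold.*

(i) $\displaystyle \frac1{K-1}\sum_{j=1}^{K-1}\Big(\frac{\kappa}{\mu_j(P)}\Big)^{1/q}\le\frac1K.$

(ii) $x_i\ge(\kappa/H_i)^{1/q}$ *for all $i\in P$.*

(iii) $\displaystyle D_x(t)\ge(K-1)\frac{\kappa K^{1-p}}{\kappa K^{1-p}+t}$ *for all $t>0$.*

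**Proof.** See Appendix I. ∎

By Jensen's inequality, (i) implies $(K-1)K^q\le\sum_iL_i/\kappa$. For $p=1/2$ this is the first inequality of (2.4). The Jensen step is strict unless all the eigenvalues are equal.

The number $H_i$ is the variance left after hedging stock $i$ optimally with the other holdings. Hedging with equal amounts gives $H_i\le L_iK^2/(K-1)^2$, so (ii) implies the second inequality of (2.4).

Part (iii) is the inequality for which we prove a converse.

### 3.2 The Effective Number of Stocks

Let $D^*(t)=\max_\pi D_\pi(t)$, where $\pi$ ranges over probability vectors. This function is continuous and nonincreasing, with values in $[0,n-1]$. Hence the equation
$$\nu=1+D^*(\kappa\nu^{1-p}) \tag{3.2}$$
has a unique positive solution $\nu=\nu(Q,\lambda)$, which lies in $[1,n]$. We call it the *effective number of stocks*. Define $\theta,\theta_g\in(0,1)$ by
$$\theta+\theta^{q}=1,\qquad \theta_g+\tfrac2p\,\theta_g^{\,q}=1 .$$
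Since $q>1$, we have $\theta>1/2$.

**Theorem 2 (main theorem).** *For every $Q\succeq0$, $\lambda>0$ and $0<p<1$,*
$$\lfloor\theta\nu\rfloor\ \le\ K^*\ \le\ \nu/\theta. \tag{3.3}$$
*More precisely, the following hold.*

(i) *For every $c$, every second-order KKT solution of (2.1) holds at most $\nu/\theta$ stocks.*

(ii) *For every integer $1\le k\le\theta\nu$, some equally weighted portfolio $x$ of $k$ stocks is a second-order KKT solution for $c=Qx$. If $k<\theta\nu$, it is a strict local minimizer.*

(iii) *For every integer $1\le k\le\theta_g\nu$, some equally weighted portfolio of $k$ stocks is a global minimizer for a suitable $c$.*

(iv) *Both constants in (3.3) are optimal. For each $p$ there are two sequences of instances with $\nu\to\infty$, along which $K^*/\nu$ tends to $1/\theta$ and to $\theta$, respectively.*

**Proof.** See Appendix I. ∎

For $p=1/2$ the theorem gives
$$\lfloor0.569\,\nu\rfloor\le K^*\le1.755\,\nu,$$
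and $\theta_g>0.309$. The bound is available before the model is solved. By (ii), no bound that is free of $c$ can improve on it by more than the factor $\theta^{-2}<4$ on any market, apart from rounding. By (iii), even assuming global optimality gains only a factor depending on $p$.

### 3.3 Shorting-Allowed Extension

Leverage enters the theory only through a rescaling of $\lambda$.

**Theorem 3.** *Let $\delta\ge1$ and $\nu_\delta=\nu(Q,\lambda\delta^{-q})$.*

(i) *Let $x$ be a second-order KKT solution for minimizing $f$ subject to $e^Tx=1$ and further linear constraints, of which at most $m$ are active. If $\|x\|_1\le\delta$, then $\|x\|_0\le(\nu_\delta+m)/\theta$.*

(ii) *For model (2.2),* $\ \lfloor\theta\nu_\delta\rfloor-2\le K^*_\delta\le(\nu_\delta+1)/\theta$.

**Proof.** See Appendix I. ∎

Part (i) covers target-return and sector constraints. It also covers the $\ell_2$-$\ell_p$ model of [6], whose extra penalty adds a multiple of $I$ to $Q$.

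### 3.4 The Financial Interpretation of $\nu$

For an integer $s\ge0$, let
$$\rho_s=\inf_F\ \max_i\ \operatorname{dist}(v_i,F)^2,$$
where $F$ ranges over affine subspaces of dimension at most $s$. In financial terms, each return is explained by a common benchmark and $s$ factors, and $\rho_s$ is the best achievable bound on the residual variances. The residuals may be correlated.

**Theorem 4.** *Let $U=\min_{s\ge0}\{s+1+(\rho_s/\kappa)^{1/q}\}$. Then*
$$K^*\le U\le4\nu<8(K^*+1).$$

**Proof.** See Appendix I. ∎

A regularized portfolio can thus hold one stock for the budget, one for each factor, and a further number set by the residual risk. The sizes of the factor variances play no role. The trace bound corresponds to $s=0$, since $\sum_iL_i\le K\rho_0$.

Conversely, if the portfolios are sparse for every return vector, then the market must have a good approximate factor model.

### 3.5 Sample Covariance Matrices

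For pure estimation noise we can find $K^*$ asymptotically exactly. The matrix $Q$ below has the law of the sample covariance of $T+1$ observations of $n$ independent standard normal returns.

**Theorem 5.** *Let $V$ be a $T\times n$ matrix with independent $N(0,1/T)$ entries, and let $Q=V^TV$. Suppose that $T\to\infty$, $n\ge T$, $\log n=o(T)$, and $\kappa=\tau T^{-q}$ for a fixed $\tau>0$. Then $K^*/T$ converges in probability to the unique $a\in(0,1)$ with*
$$\sqrt a+\sqrt{\tau a^{q}}=1 .$$

**Proof.** See Appendix I. ∎

For $p=1/2$ and $\tau=1$, both the trace bound and the rank of $Q$ allow about $T$ stocks. The true maximum is about $0.325\,T$.

### 3.6 Toy Examples

*Example 1.* Let $n$ be even and $Q=\beta\beta^T+\psi I$, where $\beta_i=Mi$ and $0<\psi<\kappa$. On the full support, every $L_i$ is at least $M^2/4$. For large $M$, the equally weighted portfolio of all $n$ stocks therefore passes both tests in (2.4). However, $\rho_1\le\psi$, so Theorem 4 gives $K^*\le2$.

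*Example 2.* Let $\kappa=1$ and $n=m^3$. Let $Q'=\operatorname{Diag}(m^2I_m,0)$, and let $Q''$ be block diagonal with $m$ all-ones blocks of order $m^2$. The two matrices have the same spectrum.

For $Q'$, equal weights on the first $m$ stocks satisfy (2.3), so $K^*\ge m$. For $Q''$, the trade $e_i-e_j$ has variance at most $2<x_i^{-q}+x_j^{-q}$, so $K^*=1$. Hence no function of the spectrum of $Q$ can replace $\nu$ in Theorem 2.

## 4 Computational Complexity

In this section $p$ is a fixed rational number, and the input $(Q,\lambda)$ is rational.

**Theorem 6.**

(i) *The number $\nu$ can be computed to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

(ii) *One can find in polynomial time an equally weighted portfolio $x$ of at least $\theta\nu-3$ stocks that is a strict local minimizer of (2.1) for $c=Qx$.*

(iii) *There is an absolute constant $\varepsilon_1>0$ such that, for every constant $C\ge0$, it is NP-hard to compute a number between $K^*$ and $(1+\varepsilon_1)K^*+C$.*

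**Proof.** See Appendix II for (i) and (ii), and Appendix I for (iii). ∎

The algorithm solves a concave maximization problem for $\pi$, lists copies of the stocks in proportion to $\pi$, and then deletes one copy at a time.

## 5 Discussions and Conclusions

The largest number of holdings in an $\ell_p$-norm regularized portfolio is governed by the fixed point (3.2). This gives a rule for choosing the penalty. Any $\lambda$ with $\nu(Q,\lambda)<\theta(K_0+1)$ guarantees at most $K_0$ holdings, whatever the return estimate and whichever second-order KKT solution is computed.

Our lower bounds concern the worst return vector, and a particular $c$ may give sparser portfolios. The constants in (3.3) are optimal for $\nu$, but we do not claim that $\theta_g$ is optimal. It also remains open whether another polynomial time bound achieves a ratio below $\theta^{-2}$.

## 6 Appendix

### 6.1 Appendix I: Proofs of the Theorems

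We use four lemmas. The first is a standard identity.

**Lemma 1.** *Let $A\succ0$ act on a Euclidean space, let $R=A^{-1}$, and let $w\ne0$. The inverse of the compression of $A$ to $w^\perp$ has trace*
$$\operatorname{tr}R-\frac{w^TR^2w}{w^TRw}.$$

**Proof.** The symmetric operator $R'=R-Rww^TR/(w^TRw)$ satisfies $R'w=0$, and $R'Az=z$ for $z\perp w$. So it is the required inverse, extended by zero. ∎

**Lemma 2.** *Let $\pi$ be a probability vector with support $P$ of size $K$. Suppose that $d^TQd\ge\kappa\sum_{i\in P}\pi_i^{-q}d_i^2$ on a subspace of $\mathcal T_P$ of codimension at most $m$. Then*
$$D_\pi(t)+m\ge(K-1)\frac{\kappa K^{1-p}}{\kappa K^{1-p}+t}\qquad\text{for all }t>0, \tag{6.1}$$
*and $\theta K\le\nu+m$.*

**Proof.** The case $K=1$ is trivial. Let $K\ge2$ and restrict all coordinates to $P$. Put $\Pi=\operatorname{Diag}(\pi)$ and $w=(\sqrt{\pi_i})_{i\in P}$. Let the columns of $E$ be an orthonormal basis of $w^\perp$. Then $\Pi-\pi\pi^T=\Pi^{1/2}EE^T\Pi^{1/2}$, so $C_\pi=V(\Pi-\pi\pi^T)V^T$ has the same nonzero eigenvalues as
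$$M=E^T\Pi^{1/2}Q\,\Pi^{1/2}E .$$

The map $z\mapsto\Pi^{1/2}Ez$ is a bijection onto $\mathcal T_P$. Hence the form $M$ dominates $M_0=\kappa E^T\Pi^{p-1}E$ on a subspace of codimension at most $m$. By the Courant–Fischer theorem, the $j$th largest eigenvalue of $M$ is at least the $(j+m)$th largest eigenvalue of $M_0$, whenever the latter exists. Since $y/(y+t)$ is increasing with values in $[0,1)$,
$$D_\pi(t)+m\ge K-1-\operatorname{tr}\big[(I+M_0/t)^{-1}\big].$$

The function $b(y)=ty^{1-p}/(\kappa+ty^{1-p})$ is increasing and concave. Write $b_i=b(\pi_i)$. Lemma 1 with $A=I+\kappa\Pi^{p-1}/t$ gives
$$\operatorname{tr}\big[(I+M_0/t)^{-1}\big]=\sum_ib_i-\frac{\sum_i\pi_ib_i^2}{\sum_i\pi_ib_i}
\le\sum_ib_i-\sum_i\pi_ib_i\le\Big(1-\frac1K\Big)\sum_ib_i\le(K-1)\,b(1/K).$$
The first inequality is Cauchy–Schwarz. The second is Chebyshev's sum inequality, as $\pi_i$ and $b_i$ are similarly ordered. The third is Jensen's inequality. This proves (6.1).

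For the last claim we may assume $\theta K>\nu$. Take $t=\kappa(\theta K)^{1-p}$. Since $1/(1+\theta^{1-p})=\theta$, (6.1) gives
$$\theta(K-1)-m\le D^*(t)\le D^*(\kappa\nu^{1-p})=\nu-1 .$$
Thus $\theta K\le\nu+m$. ∎

The next lemma is the usual sufficiency argument for $\ell_p$ penalties; compare [14].

**Lemma 3.** *Let $e^Tx=1$ and let $P$ be the support of $x$. Suppose that $\partial f(x)/\partial x_i$ is constant on $P$ and that $\gamma(P)\ge\kappa\max_{i\in P}|x_i|^{-q}$. Then (2.3) holds. If the inequality is strict, then $x$ is a strict local minimizer of $f$ on the budget hyperplane.*

**Proof.** The first claim is immediate. For the second, let $d$ be small with $e^Td=0$, and put $w=\sum_{i\notin P}|d_i|$. Obtain $d'\in\mathcal T_P$ by adding the entries of $d$ outside $P$ to one fixed coordinate in $P$ and setting them to zero.

All terms of $f$ other than the penalties outside $P$ are Lipschitz near $x$. Also $\sum_{i\notin P}|d_i|^p\ge w^p$. So, for a constant $C$,
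$$f(x+d)\ge f(x+d')-Cw+\lambda w^p .$$
On $\mathcal T_P$, the gradient at $x$ vanishes and the Hessian is positive definite. Hence $f(x+d')>f(x)$ unless $d'=0$. Finally, $\lambda w^p>Cw$ for small $w>0$. ∎

**Lemma 4.** *Let $\pi$ be a probability vector, let $t>0$, and let $k$ be an integer with $1\le k<1+D_\pi(t)$. Then some set $P$ of $k$ stocks satisfies*
$$\gamma(P)\ge t\,(1+D_\pi(t)-k).$$

This lemma is proved in Appendix II.

**Proof of Theorem 1.** Positivity follows from (2.3). Let $u^1,\dots,u^{K-1}$ be an orthonormal eigenbasis of the form $Q$ on $\mathcal T_P$. By (2.3) and Jensen's inequality,
$$\frac{\mu_j(P)}{\kappa}\ge\sum_{i\in P}(u^j_i)^2x_i^{-q}\ge\Big(\sum_{i\in P}(u_i^j)^2x_i\Big)^{-q}.$$
Thus $(\kappa/\mu_j(P))^{1/q}\le\sum_i(u^j_i)^2x_i$. Summing over $j$ and using $\sum_j(u_i^j)^2=1-1/K$ proves (i).

For (ii), apply (2.3) to a trade attaining $H_i$ and keep only the $i$th term on the right. Part (iii) is Lemma 2 with $\pi=x$ and $m=0$. ∎

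**Proof of Theorem 2.** (i) Apply Lemma 2 with $\pi=x$ and $m=0$.

(ii) Take $t=\kappa\nu^{1-p}$ and a maximizer $\pi$ of $D_\pi(t)$. For each integer $1\le k<\nu$, Lemma 4 gives a set $P$ of size $k$ with
$$\gamma(P)\ge\kappa\nu^{1-p}(\nu-k). \tag{6.2}$$
If $k\le\theta\nu$, then
$$\gamma(P)\ge\kappa\nu^q(1-\theta)=\kappa(\theta\nu)^q\ge\kappa k^q,$$
and the last inequality is strict when $k<\theta\nu$. Let $x$ be equally weighted on $P$, and let $c=Qx$. Then $\partial f(x)/\partial x_i=\lambda pk^{1-p}$ for all $i\in P$, so Lemma 3 applies.

(iii) If $k\le\theta_g\nu$, then (6.2) gives
$$\gamma(P)\ge\tfrac2p\kappa(\theta_g\nu)^q\ge2\lambda(1-p)k^q .$$
Let $x$ be equally weighted on $P$, and let $c=Qx-M\sum_{i\notin P}e_i$.

Convexity gives $y^{p-1}\ge1+(p-1)(y-1)$ for $y>0$. Multiplying by $y$ and rearranging yields
$$y^p\ge1+p(y-1)-(1-p)(y-1)^2,$$
which also holds at $y=0$. Take $d\in\mathcal T_P$ with $x+d\ge0$, and apply this with $y=1+kd_i$. The linear terms cancel, and
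$$f(x+d)-f(x)\ge\tfrac12d^TQd-\lambda(1-p)k^q\|d\|^2\ge0 .$$
So $x$ is optimal among the portfolios supported in $P$.

Now take any feasible portfolio with mass $w$ outside $P$, and move that mass to one stock of $P$. The penalty does not increase, by subadditivity. The function $z\mapsto\frac12z^TQz-x^TQz$ increases by at most $Cw$, where $C$ depends only on $Q$. The remaining linear term decreases by $Mw$. Hence $x$ is a global minimizer once $M\ge C$.

(iv) First let $Q=I_n$ and $\kappa=n^{-q}$. Lemma 3 gives $K^*=n$. Every $C_\pi$ has rank at most $n-1$ and trace $1-\|\pi\|^2\le(n-1)/n$. By Jensen's inequality, $D_\pi(t)\le(n-1)/(1+nt)$, with equality for uniform $\pi$. So (3.2) reads
$$\nu=1+\frac{n-1}{1+(\nu/n)^{1-p}} .$$
Every limit point $y$ of $\nu/n$ satisfies $y+y^q=1$. Therefore $K^*/\nu\to1/\theta$.

Next take the matrices of Theorem 5, whose proof below does not use this part, with $\tau=1$ and $n=T^2$. Then $K^*/T\to\theta^2$ in probability. For uniform $\pi$, the matrix $C_\pi$ has the law of $G^TG/(nT)$, where $G$ is an $(n-1)\times T$ standard Gaussian matrix. By fact (R1) below, all its $T$ eigenvalues are $(1+o(1))/T$ in probability.

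Fix $0<y<\theta$. Since $\kappa(yT)^{1-p}=y^{1-p}/T$, with probability tending to one we have
$$D^*\big(\kappa(yT)^{1-p}\big)\ge\frac{(1-o(1))\,T}{1+y^{1-p}}>yT .$$
This forces $\nu>yT$. Hence $K^*/\nu\le\theta+o(1)$ in probability, and (ii) gives the reverse inequality. Choosing realizations yields the second sequence. ∎

**Proof of Theorem 3.** (i) Put $\pi_i=|x_i|/\|x\|_1$. On the support, $\kappa|x_i|^{-q}\ge\kappa\delta^{-q}\pi_i^{-q}$. Apply Lemma 2 with $\lambda\delta^{-q}$ in place of $\lambda$.

(ii) The upper bound is (i) with $m=1$. For the lower bound, let $k=\lfloor\theta\nu_\delta\rfloor$. A single stock suffices if $k\le3$, so assume $k\ge4$ and put $\omega=\delta/k$. The proof of Theorem 2(ii) gives a set $P$ of size $k$ with $\gamma(P)\ge\kappa\omega^{-q}$.

Let $x$ be feasible and supported in $P$, with all nonzero entries at least $\omega$ in absolute value. Choose $c$ so that the partial derivatives of $f$ vanish on its support. Passing to a subset cannot decrease $\gamma$, so $x$ is a second-order KKT solution by Lemma 3. It remains to find such an $x$ with at least $k-2$ holdings.

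Put $k^\pm=\lfloor(\delta\pm1)/(2\omega)\rfloor$. Then $k^+\ge1$ and $k-1\le k^++k^-\le k$. If $k^-\ge1$, divide a long position of $(\delta+1)/2$ equally among $k^+$ stocks, and a short position of $(\delta-1)/2$ equally among $k^-$ others. If $k^-=0$, then $1>\delta-2\omega=(k-2)\omega$, and equal weights on $k-2$ stocks will do. ∎

**Proof of Theorem 4.** The first inequality is a dimension count of the kind used in [12, Section 2], here with unequal curvatures. Let $F$ be an affine subspace of dimension at most $s$. Write $v_i=g_i+r_i$ with $g_i\in F$ and $\|r_i\|^2\le\rho$.

Let $x$ be a second-order KKT solution with support $P$ of size $K$. Put $y_i=\rho x_i^q/\kappa$ and $P_1=\{i\in P:y_i\ge1\}$. For $d\in\mathcal T_P$, the vector $\sum_id_ig_i$ lies in the direction space of $F$. Hence
$$\mathcal S=\Big\{d\in\mathcal T_P:\ \sum_id_ig_i=0,\ \ d_i=0\text{ for }i\in P_1\Big\}$$
has dimension at least $K-1-s-|P_1|$.

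Let $Y$ have columns $(x_i^q/\kappa)^{1/2}r_i$ for $i\in P\setminus P_1$. In the variables $z_i=(\kappa x_i^{-q})^{1/2}d_i$, condition (2.3) on $\mathcal S$ reads $\|Yz\|\ge\|z\|$. So at least $\dim\mathcal S$ singular values of $Y$ are at least one, and
$$\dim\mathcal S\le\|Y\|_F^2\le\sum_{i\in P\setminus P_1}y_i .$$
It follows that
$$K-1-s\le\sum_{i\in P}\min(1,y_i)\le\sum_{i\in P}y_i^{1/q}=(\rho/\kappa)^{1/q}.$$
Thus $K^*\le U$.

The second inequality uses the optimal design argument of Kiefer and Wolfowitz [15]; widths and restricted invertibility were linked earlier in [21]. Let $t=\kappa\nu^{1-p}$, and let $\pi$ maximize $\log\det(C_\pi+tI)$. Put $z_i=v_i-V\pi$. We have
$$C_{(1-\varepsilon)\pi+\varepsilon e_i}=(1-\varepsilon)C_\pi+\varepsilon(1-\varepsilon)z_iz_i^T .$$
Differentiating the objective at $\varepsilon=0$ gives
$$z_i^T(C_\pi+tI)^{-1}z_i\le D_\pi(t)\le\nu-1\qquad\text{for all }i .$$

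Let $s$ be the number of eigenvalues of $C_\pi$ above $t$. Each contributes at least $1/2$ to $D_\pi(t)$, so $s\le2(\nu-1)$. Let $F$ pass through $V\pi$ in the directions of the corresponding eigenvectors. The last display gives $\operatorname{dist}(v_i,F)^2\le2t(\nu-1)\le2\kappa\nu^q$. Therefore
$$U\le2\nu-1+2^{1/q}\nu\le4\nu .$$
Finally, $K^*+1>\theta\nu>\nu/2$ by Theorem 2(ii). ∎

**Proof of Theorem 5.** We use three standard facts about an $N\times k$ standard Gaussian matrix $G$ with $k\le N$.

- **(R1)** With probability at least $1-2\exp(-r^2/2)$, all singular values of $G$ lie within $\sqrt k+r$ of $\sqrt N$ [11, Theorem II.13].
- **(R2)** If $k/N\to b\in(0,1)$, the empirical distribution of the singular values of $G/\sqrt N$ converges weakly, in probability, to a law with support $[1-\sqrt b,1+\sqrt b]$ [17].
- **(R3)** A function of $G$ that is $L$-Lipschitz in the Frobenius norm exceeds its mean by $r$ with probability at most $\exp(-r^2/(2L^2))$ [3, Theorem 5.6].

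Combining (R2) with a large deviation bound is the known way to show that restricted invertibility is sharp; see [18, Section 1]. Here the weights may be unequal, so we must also control eigenvectors.

*Lower bound.* Fix $0<b<a$, and let $P$ consist of the first $k=\lfloor bT\rfloor$ stocks. We have $1-\sqrt b>\sqrt{\tau b^q}$. So (R1) gives $\gamma(P)>\tau b^q\ge\kappa k^q$ with probability tending to one. Lemma 3 then gives $K^*\ge k$.

*Upper bound.* Fix $a<b<1$ and let $k=\lfloor bT\rfloor$. Choose $\sigma$ with
$$1-\sqrt b<\sigma<\sqrt{\tau b^q},$$
and put $g(y)=\max(\sigma-|y|,0)$. Let the columns of $E$ be an orthonormal basis of $e^\perp\subset\mathbb R^k$. For a set $P$ of size $k$, with column submatrix $V_P$, define
$$W=V_PE,\qquad Z=E\,g\big((W^TW)^{1/2}\big)E^T .$$
Since $g\ge0$ and $g$ vanishes beyond $\sigma$,
$$Z\succeq0,\qquad Ze=0,\qquad\operatorname{tr}(V_P^TV_PZ)\le\sigma^2\operatorname{tr}Z. \tag{6.3}$$
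The entries of $W$ are independent $N(0,1/T)$. By orthogonal invariance, all the $Z_{ii}$ have the same mean $\eta_T$. By (R2) and the boundedness of $g$, we have $\eta_T\to\eta>0$.

For symmetric matrices $A,B$ with orthonormal eigenpairs $(\alpha_i,u_i)$ and $(\beta_j,w_j)$,
$$\|g(A)-g(B)\|_F^2=\sum_{i,j}\big(g(\alpha_i)-g(\beta_j)\big)^2(u_i^Tw_j)^2\le\|A-B\|_F^2 .$$
Apply this to matrices of the form $A=\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$. Since $g$ is even, the lower right block of $g(A)$ is $g((W^TW)^{1/2})$. Hence $W\mapsto Z$ is $\sqrt2$-Lipschitz.

For each $\xi\in\{\pm1\}^k$, the sum $\sum_i\xi_i(Z_{ii}-\eta_T)$ is therefore a centered $\sqrt{2k/T}$-Lipschitz function of $\sqrt T\,W$. Fix $0<\varepsilon<\min(\eta,1)$. By (R3) and a union bound over $\xi$ and $P$, the event
$$\sum_{i\in P}|Z_{ii}-\eta_T|\le\varepsilon^2k\qquad\text{for all }P\text{ of size }k \tag{6.4}$$
fails with probability at most $(2n)^k\exp(-\varepsilon^4kT/4)$. This tends to zero because $\log n=o(T)$.

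Assume (6.4), with $T$ large enough that $\eta_T>\varepsilon$. Suppose the support of some second-order KKT solution $x$ contains a set $P$ of size $k$. The set $J=\{i\in P:Z_{ii}\ge\eta_T-\varepsilon\}$ has at least $(1-\varepsilon)k$ elements. Since $\sum_{i\in J}x_i\le1$, Jensen's inequality gives $\sum_{i\in J}x_i^{-q}\ge|J|^{1+q}$.

Apply (2.3) to the eigenvectors of $Z$ with positive eigenvalues, and add the inequalities with those eigenvalues as weights. Together with (6.3) and (6.4), this gives
$$\sigma^2(\eta_T+\varepsilon^2)k\ \ge\ \kappa\sum_{i\in P}Z_{ii}x_i^{-q}\ \ge\ \kappa(\eta_T-\varepsilon)\big((1-\varepsilon)k\big)^{1+q}.$$
But $\kappa k^q\to\tau b^q>\sigma^2$, so this is impossible if $\varepsilon$ was chosen small enough and $T$ is large. Thus $K^*<k$ with probability tending to one. ∎

**Proof of Theorem 6(iii).** An instance of three-dimensional matching consists of distinct triples $A_1,\dots,A_n$, each containing one element from each of three disjoint sets of size $m$. Petrank [22] proved that, for an absolute constant $\varepsilon_0\in(0,1)$, it is NP-hard to distinguish the following cases:

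- there are $m$ pairwise disjoint triples;
- every family of pairwise disjoint triples has at most $(1-\varepsilon_0)m$ members.

As in the column selection reductions of [10], we use the Gram matrix $Q_{ij}=|A_i\cap A_j|$. Choose a rational $\lambda$ of polynomial size with $3(m+1)^{-q}\le\kappa\le3m^{-q}$. In the first case, a perfect matching $P$ has $\gamma(P)\ge3\ge\kappa m^q$, so $K^*\ge m$ by Lemma 3.

In the second case, let $x$ be a second-order KKT solution with $K$ holdings. For two holdings $i\ne j$, condition (2.3) with $d=e_i-e_j$ and convexity give
$$6-2Q_{ij}\ge2\kappa\Big(\frac{x_i+x_j}2\Big)^{-q}.$$
So the average weight of any pair is at least $1/(m+1)$. If the two triples intersect, it is at least $(3/2)^{1/q}/(m+1)\ge1.2/(m+1)$.

Remove intersecting pairs from the support until none is left, and let $r$ be the number of triples removed. The remaining triples are pairwise disjoint, so $r\ge K-(1-\varepsilon_0)m$. Pair them arbitrarily, leaving out at most one. Adding up the weights gives
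$$m+1\ge1.2\,r+(K-r-1)\ge1.2K-0.2(1-\varepsilon_0)m-1 .$$
Hence $K^*\le(1-\varepsilon_0/6)m+2$.

With $\varepsilon_1=\varepsilon_0/6$, we get $(1+\varepsilon_1)K^*+C<m$ for all large $m$, which separates the two cases. Instances with bounded $m$ can be solved by enumeration. ∎

### 6.2 Appendix II: A Polynomial Time Elimination Algorithm

The analogue of Lemma 4 without centering or a budget constraint follows from [18, Theorems 2.6 and 2.7 and the proof of Theorem 4.4]. We adapt the deletion argument of [23, Section 3] to the spaces $\mathcal T_P$.

**Proof of Lemma 4.** The case $k=1$ is trivial, so let $k\ge2$. There are finitely many sets $P$, and $D_\pi(t)$ is continuous in $\pi$. It therefore suffices to treat $\pi_i=N_i/N$ with integers $N_i$.

Form a list of $N$ stocks containing $N_i$ copies of stock $i$. For subsets $J$ of the list, define $\mathcal T_J$, $\mu_j(J)$ and $\gamma(J)$ using the covariance matrix $\tilde Q$ of the list. For $|J|\ge2$ and $\ell<\gamma(J)$, put
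$$\Phi(J,\ell)=\sum_{j=1}^{|J|-1}\frac1{\mu_j(J)-\ell}.$$
For the full list $J_0$, the nonzero $\mu_j(J_0)$ are the nonzero eigenvalues of $NC_\pi$. Writing $D=D_\pi(t)$, we obtain
$$\varphi:=\Phi(J_0,-Nt)=\frac{N-1-D}{Nt}>0 .$$
In particular, $k<N$.

*Claim.* Suppose $|J|\ge3$, $\ell<\gamma(J)$ and $\Phi(J,\ell)\le\varphi$. Put $\ell'=\ell+1/\varphi$. Then some $i\in J$ satisfies $\ell'<\gamma(J\setminus\{i\})$ and $\Phi(J\setminus\{i\},\ell')\le\varphi$.

The sum $\Phi(J,\ell)$ has at least two terms, so $1/(\gamma(J)-\ell)<\varphi$. Hence $\ell'<\gamma(J)\le\gamma(J\setminus\{i\})$ for every $i$.

Let $R$ be the inverse of the compression of $\tilde Q-\ell'I$ to $\mathcal T_J$. Let $w_i\neq0$ be the projection of $e_i$ onto $\mathcal T_J$. Then $\mathcal T_{J\setminus\{i\}}=\mathcal T_J\cap w_i^\perp$, and $\sum_{i\in J}w_iw_i^T$ is the identity on $\mathcal T_J$. So some $i$ satisfies
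$$\frac{w_i^TR^2w_i}{w_i^TRw_i}\ge\frac{\operatorname{tr}R^2}{\operatorname{tr}R}.$$
Put $a_j=1/(\mu_j(J)-\ell')$ and $b_j=1/(\mu_j(J)-\ell)$. For this $i$, Lemma 1 gives
$$\Phi(J\setminus\{i\},\ell')\le\sum_ja_j-\frac{\sum_ja_j^2}{\sum_ja_j}. \tag{6.5}$$
Since $a_j/b_j=1+a_j/\varphi$,
$$\Big(\sum_jb_j\Big)\Big(\sum_ja_j^2\Big)-\Big(\sum_ja_jb_j\Big)\Big(\sum_ja_j\Big)=\frac1\varphi\sum_{j<l}b_jb_l(a_j-a_l)^2\ge0 .$$
Using $\sum_jb_j\le\varphi$, we deduce
$$\sum_ja_j-\sum_jb_j=\frac1\varphi\sum_ja_jb_j\le\frac{\sum_ja_j^2}{\sum_ja_j}.$$
So the right side of (6.5) is at most $\sum_jb_j\le\varphi$. This proves the claim.

Apply the claim $N-k$ times, starting from $(J_0,-Nt)$. We reach a set $J$ of size $k$ with
$$\gamma(J)>-Nt+\frac{N-k}{\varphi}=\frac{Nt\,(1+D-k)}{N-1-D}\ge t(1+D-k)>0 .$$
Two copies of one stock would give a nonzero trade of zero variance. So $J$ consists of $k$ distinct stocks. ∎

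**Proof of Theorem 6(i).** The map $\pi\mapsto C_\pi=\sum_i\pi_iv_iv_i^T-(V\pi)(V\pi)^T$ is concave in the semidefinite order. The function $C\mapsto\operatorname{tr}[C(C+tI)^{-1}]$ is increasing and concave on $C\succeq0$. Hence $D_\pi(t)$ is concave in $\pi$.

By (3.1), its value and gradient at rational arguments can be computed exactly in polynomial time. Its derivative in each direction $e_i-\pi$ has absolute value at most $4\max_jQ_{jj}/t$. The ellipsoid method [13] therefore maximizes it over the simplex to within $\varepsilon$, in time polynomial in $\log(1/\varepsilon)$ and the sizes of $Q$ and $t$. An irrational $t$ may be replaced by a rational approximation, because
$$D_\pi(t)/s\le D_\pi(st)\le D_\pi(t)\qquad\text{for }s\ge1. \tag{6.6}$$

Let $h(y)=y-1-D^*(\kappa y^{1-p})$. Since $h(y)-y$ is nondecreasing and $h(\nu)=0$, we have $|y-\nu|\le|h(y)|$. Run bisection on $[1,n]$, evaluating $h$ to within $\varepsilon/2$. If a computed value has absolute value at most $\varepsilon/2$, the current point is within $\varepsilon$ of $\nu$. Otherwise its sign is correct and the interval can be halved. ∎

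**Proof of Theorem 6(ii).** Using (i), choose an integer $k\in[\theta\nu-3,\theta\nu-1]$. If $k\le1$, return a single stock, which is a strict local minimizer by Lemma 3.

Otherwise put $s=1+1/(4n)$ and $t_0=\kappa\nu^{1-p}$. Compute a rational $t\in[t_0,st_0]$ and a probability vector $\pi$ with $D_\pi(t)\ge D^*(t)-1/4$. Set
$$N_i=\lceil4n^2\pi_i\rceil,\qquad N=\sum_iN_i\le4n^2+n,\qquad\pi_i'=N_i/N .$$
Then $\pi'\ge\pi/s$ entrywise. Since $z^TC_\pi z=\min_{y\in\mathbb R}\sum_i\pi_i(z^Tv_i-y)^2$, it follows that $C_{\pi'}\succeq C_\pi/s$.

By (6.6) and $D^*\le n$, replacing $t_0$ by $t$ and replacing $\pi$ by $\pi'$ each cost at most $1/4$. Hence $1+D_{\pi'}(t)\ge\nu-3/4$. The elimination procedure of Lemma 4, applied to $\pi'$, returns a set $P$ of size $k$ with
$$\gamma(P)\ge t\big(\nu-\tfrac34-k\big)>t_0(1-\theta)\nu=\kappa(\theta\nu)^q>\kappa k^q .$$
By Lemma 3, the equally weighted portfolio $x$ on $P$ is a strict local minimizer for $c=Qx$.

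The procedure evaluates $\Phi$ at most $N^2$ times. If the columns of $B$ are the trades $e_i-e_{i_0}$, for a fixed $i_0\in J$ and all $i\in J\setminus\{i_0\}$, then
$$\Phi(J,\ell)=\operatorname{tr}\Big[\big(B^T(\tilde Q-\ell I)B\big)^{-1}B^TB\Big].$$
Each $\ell$ has the form $-Nt+j/\varphi$ with an integer $0\le j\le N$, so it has polynomial size. The whole computation is therefore polynomial. ∎
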